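\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}

\title{No choice of local matrix replaces the clean-up stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In many planted models, a spectral algorithm with no clean-up stage reaches the information-theoretic threshold for exact recovery, provided that its matrix is well chosen. We determine the best threshold attainable by any matrix whose rows are computed from local neighborhoods. The result holds in every labeled stochastic block model with positive rates and logarithmic degrees. It allows a growing number of matrices and outlier eigenvectors, and polynomial decision rules of any fixed degree with a vanishingly small margin. Linear rules turn out to be optimal for every planted pattern built from two edge distributions. In contrast, on a union of two planted bisections, every local matrix with a linear rule can be forced to misclassify $n^{0.99}$ vertices, even though one percent of the edges would suffice for exact recovery. A similar gap holds for rules of each fixed degree.
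\end{abstract}
\maketitle

\section{Introduction}
A spectral algorithm turns a graph into a matrix, places each vertex at the corresponding row of a few eigenvectors, and cuts the resulting point cloud into pieces. To reach the threshold for exact recovery, one traditionally adds a \emph{clean-up stage}, in which each vertex is relabeled using the tentative labels of its neighbors \cite{AS,YP}.

This stage can often be dropped. Abbe, Fan, Wang and Zhong \cite{AFWZ} proved this for two symmetric communities. Dhara, Gaudio, Mossel and Sandon proved it for a censored block model \cite{DGMS1} and for planted dense subgraphs and submatrices \cite{DGMS2}, and they suggested that the phenomenon is to some extent universal. Further positive results appear in \cite{DLS,GJ,Zho}.

The known negative results concern particular matrices. Zhang \cite{Zha} found the error exponent of $k$-means on the trimmed adjacency matrix, and the adjacency embedding is known to be inefficient for estimating latent positions in low-rank models \cite{XX}. Closest to our work is \cite{DGMS3}, which shows that a single entrywise encoding of a censored graph is usually suboptimal. The same paper restores optimality with a second matrix. Gaudio and Liu \cite{GL} extended this remedy to labeled block models whose parameter matrices have distinct nonzero eigenvalues. Many other matrices are available, including Laplacians, the Bethe Hessian \cite{SKZ}, graph powers \cite{ABRS} and nonlinear Laplacians \cite{MK}. One is therefore led to ask:
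\begin{quote}
\emph{Is there always a matrix that makes the clean-up stage unnecessary? If not, what is the best threshold that a choice of matrix can achieve?}
\end{quote}

\noindent{\bf Our Contributions.}
\begin{enumerate}
\item We prove a lower bound that holds for all locally computed matrices (Theorem~\ref{thm:main}(2)). The matrix is an arbitrary function of neighborhoods. It need not concentrate around its mean, and we have no formula for its eigenvectors.
\item We give a local matrix that attains the bound (Theorem~\ref{thm:main}(1)). This identifies the exact recovery threshold of the whole class and, below the threshold, the exponent of the number of errors.
\item We characterize when the spectral and information-theoretic exponents agree (Proposition~\ref{prop:criterion}). The universality suggested in \cite{DGMS2} holds for every pattern with two edge distributions, but in general it fails by an unbounded factor (Corollaries~\ref{cor:yes} and~\ref{cor:no}).
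\end{enumerate}

\subsection{Model description and objective}
\begin{definition}[Labeled block model]
Fix $k\ge2$, a positive probability vector $\pi\in\R^k$, and symmetric $k\times k$ matrices $Q^1,\dots,Q^L$ with positive entries. The vertices $i\in[n]$ receive independent \emph{types} $\sigma_i\sim\pi$. Given the types, each pair independently receives a label $X_{ij}$, which equals $\ell\in[L]$ with probability $Q^\ell_{\sigma_i\sigma_j}\log n/n$ and equals $0$ otherwise. Pairs with nonzero labels are \emph{edges}. We put $\mu_a(\ell,b)=\pi_bQ^\ell_{ab}$ and assume that $\mu_1,\dots,\mu_k$ are distinct.
\end{definition}

The case $L=1$ is the stochastic block model. The planted dense subgraph model and its censored version \cite{DGMS2}, with a planted set of random size, have $k=2$ and $L=1,2$ respectively.

Let $B(i,R)$ be the ball of radius $R$ around $i$, viewed as an induced labeled subgraph whose vertices keep their names in $[n]$.

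\begin{definition}[Local matrix]
An \emph{$R$-local matrix} assigns to each labeled graph $X$ a symmetric $nr\times nr$ matrix $M=M(X)$, made of $r\times r$ blocks indexed by pairs of vertices. For every $i$, block row $i$ must be determined by $B(i,R)$ and must vanish outside $B(i,R)$.
\end{definition}

Signed adjacency matrices, Laplacians, the Bethe Hessian, short graph powers, and matrices with edge weights computed by a graph neural network are all local. Block-diagonal matrices allow several of these to be used together, and symmetric dilation allows singular vectors.

We shift and scale $M$ so that the bulk of its spectrum lies in $[-1,0]$. Let $e_i$ be the $nr\times r$ matrix selecting block $i$, let $|\cdot|$ be the Frobenius norm, and let $\Pi_+$ be the projection onto the positive eigenspaces of $M$. For a point $x$ in a Euclidean space, put $[x]_q=(1,x,x^{\otimes2},\dots,x^{\otimes q})$. A \emph{normalized polynomial of degree $q$} is a function $x\mapsto\langle\mathbf a,[x]_q\rangle$ with $|\mathbf a|\le1$.

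\begin{definition}[Local spectral algorithm of degree $q$]\label{def:alg}
Fix $q\ge1$. Let $R,r,m\ge1$ and $\delta,\gamma\in(0,1)$ satisfy
\begin{equation}\label{eq:params}
R,\quad 1/\delta,\quad \log r,\quad \log m,\quad \log(1/\gamma)\quad=\quad O\big((\log n)^{1/5}\big).
\end{equation}
The algorithm uses an $R$-local matrix for which, with high probability,
\begin{equation}\label{eq:O}
\|M\|\le1\qquad\text{and}\qquad\frac1n\sum_{v\in[n]}\big(n|\Pi_+e_v|^2\big)^q\le m.
\end{equation}
It embeds vertex $i$ at $x_i=\sqrt n\,U^Te_i$, where the columns of $U$ are orthonormal eigenvectors for the eigenvalues in $[\delta,1]$. It then chooses normalized polynomials $f_{aa'}=-f_{a'a}$ of degree $q$, which may depend on the whole graph in any way. Vertex $i$ is given type $a$ if $f_{aa'}(x_i)\ge\gamma$ for all $a'\ne a$.
\end{definition}

The main case is $q=1$. Its decision rules include thresholding a linear combination of eigenvectors, taking the largest of several combinations, and $k$-means. For $q=1$, the second condition in \eqref{eq:O} says only that $M$ has at most $m$ positive eigenvalues, so that the eigenvectors in use are outliers. For $q\ge2$ it also asks for mild delocalization. Gaussian mixture classifiers have $q=2$. The margin $\gamma$ may be smaller than every negative power of $\log n$.

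\medskip
\noindent{\bf Objective.} An \emph{error} is a vertex that receives the wrong type or no type, after the best permutation of the type names. Exact recovery means making no errors with probability $1-o(1)$.

\subsection{Main results}
The Chernoff--Hellinger divergence is
\[
\Delta_+(\mu,\mu')=\max_{s\in[0,1]}\sum_{\ell,b}\big(s\mu+(1-s)\mu'-\mu^s\mu'^{\,1-s}\big)(\ell,b).
\]
Let $I_\star=\min_{a\ne a'}\Delta_+(\mu_a,\mu_{a'})$. Exact recovery is impossible if $I_\star<1$. If $I_\star>1$, it is achieved in polynomial time by algorithms with a clean-up stage \cite{AS,YP}.

\subsubsection*{The spectral threshold.}
Start from the partition $\cC_0$ of $[k]$ with one part. Put $a,a'$ in the same part of $\cC_{s+1}$ if
\[
\sum_{b\in C}\mu_a(\ell,b)=\sum_{b\in C}\mu_{a'}(\ell,b)\qquad\text{for all }\ell\in[L],\ C\in\cC_s.
\]
Each partition refines the previous one, so the sequence stabilizes at $\cC=\cC_k$. We call its parts \emph{classes}. Thus
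\begin{equation}\label{eq:equitable}
\sum_{b\in C}\pi_bQ^\ell_{ab}\ \text{ depends on $a$ only through its class, for all }\ell\in[L],\ C\in\cC.
\end{equation}
Define
\[
V=\operatorname{span}\big\{b\mapsto\one_C(b)\,Q^\ell_{ab}:\ C\in\cC,\ a\in[k],\ \ell\in[L]\big\}\subseteq\R^k.
\]
Averaging over $a\sim\pi$ shows that $V$ contains every $\one_C$, and hence the constants. Let $V_q$ be the span of the entrywise products of $q$ elements of $V$. Let $\cH_q$ be the space of functions $h$ on $[L]\times[k]$ with $h(\ell,\cdot)\in V_q$ for all $\ell$. Writing $D(\nu\|\mu)=\sum(\nu\log(\nu/\mu)-\nu+\mu)$, set
\begin{equation}\label{eq:Delta}
\Delta_q(a,a')=\min_{\substack{\nu,\nu'\ge0\\ \nu-\nu'\perp\cH_q}}\max\big\{D(\nu\|\mu_a),\,D(\nu'\|\mu_{a'})\big\},\qquad I_q=\min_{a\ne a'}\Delta_q(a,a').
\end{equation}

\begin{theorem}\label{thm:main}
Fix a labeled block model and $q\ge1$.
\begin{enumerate}
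\item If $0<\kappa<I_q$, then some local spectral algorithm of degree $q$ makes at most $n^{1-\kappa}$ errors with probability $1-o(1)$. In particular, one of them achieves exact recovery if $I_q>1$.
\item If $I_q<\kappa<1$, then every local spectral algorithm of degree $q$ makes more than $n^{1-\kappa}$ errors with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\subsubsection*{When the clean-up stage is needed.}
\begin{proposition}\label{prop:criterion}
We have $\Delta_q(a,a')\le\Delta_+(\mu_a,\mu_{a'})$, with equality if and only if $\log(\mu_a/\mu_{a'})\in\cH_q$. Moreover, $I_1\le I_2\le\dots\le I_{k-1}=I_\star$.
\end{proposition}

\begin{corollary}\label{cor:yes}
We have $I_1=I_\star$ if the vector $(Q^\ell_{ab})_{\ell\in[L]}$ takes only two values as $a,b$ vary. The same holds if the rows of $Q^1,\dots,Q^L$ together span $\R^k$, or if the types have distinct expected degrees.
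\end{corollary}

The first condition describes an arbitrary pattern planted with one edge distribution against a background with another. It covers the two graph models of \cite{DGMS2}, as well as planted bicliques, planted colorings and unions of overlapping dense subgraphs of a common density.

\begin{corollary}\label{cor:no}
For every $q\ge1$ and $\eta\in(0,1)$, there is a stochastic block model with $2^{q+1}$ equally likely types such that $I_\star>1/\eta$ and $I_q<\eta$.
\end{corollary}

In this model, exact recovery is possible from a random $\eta$ fraction of the edges. Yet every local spectral algorithm of degree $q$, given all the edges, makes more than $n^{1-\eta}$ errors. The edge rates are sums of the rates of $q+1$ independent planted bisections.

\subsection{Proof ideas}
Let $\nu,\nu'$ attain \eqref{eq:Delta}. If $\Delta_q(a,a')<1$, then polynomially many vertices of type $a$ have neighbor counts close to $\nu\log n$, and likewise for $a'$ and $\nu'$. We show that suitably weighted averages of $[x_i]_q$ over these two groups nearly coincide. No polynomial of degree $q$ can then separate them.

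The first step is to show that $x_i$ is nearly linear in data that lie beyond the neighbors of $i$. About $\sqrt{\log n}$ steps of power iteration turn $e_i$ into a locally computed vector $y$. This vector retains the outlier components of $e_i$, but its norm is tiny. Because the norm is tiny, we may pair $y$ with the eigenvectors of the graph in which $i$ \emph{and all its neighbors} have been deleted.

A monomial of degree $q$ in $x_i$ then involves these eigenvectors in at most $q$ of the branches that start at distance two from $i$. A neighbor of type $b$ affects these branches through a product of at most $q$ entries $Q^\ell_{bc}$. It affects the shapes of all other branches only through its class. The condition $\nu-\nu'\perp\cH_q$ makes both effects equal for the two groups. Finally, a stability argument deals with the dependence of the decision rule on the graph.

Several ingredients have precedents. The leave-one-out analysis of our algorithm follows \cite{AFWZ}, and the convex geometry of degree profiles follows \cite{DGMS3}. Setting edges aside for a preliminary step is used in \cite{AS}, and stacking adjacency matrices is used in \cite{JR}. The stability argument is modeled on generalization bounds in learning theory \cite{BE}. For broadcasting on trees, it is known that a singular channel can hide information from low-degree polynomials \cite{KM}.

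\subsection{Discussion and future work}
\begin{enumerate}
\item The lower bound does not cover bulk eigenvectors, eigenvectors of non-symmetric matrices, or dense corrections such as centering by the all-ones matrix. We do not know whether these can improve on $I_q$, or whether the margin $\gamma$ can be removed.
\item For $q\ge2$, our algorithm uses an embedding of polylogarithmic dimension. What is the threshold when the dimension is bounded?
\end{enumerate}

\noindent{\bf Organization.} Section~\ref{sec:alg} presents the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:compare} compares $I_q$ with $I_\star$.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the sum of the absolute entries. For $S\subseteq[n]$, the matrix $e_S$ has the blocks $e_v$, $v\in S$, as its block columns. The positive constants $c,C$ may change from line to line. An event is \emph{negligible} if its probability is smaller than every negative power of $n$.

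\section{Main Algorithm}\label{sec:alg}
Fix $\kappa<\kappa_1<I_q$. The sets $\cD_a=\{\nu\ge0:D(\nu\|\mu_a)\le\kappa_1\}$ are compact and convex, and by \eqref{eq:Delta} their projections onto $\cH_q$ are disjoint. Hence there are $h_{aa'}=-h_{a'a}\in\cH_q$ and $t_{aa'}=-t_{a'a}\in\R$ such that
\begin{equation}\label{eq:sep}
\langle h_{aa'},\nu\rangle-t_{aa'}\ge1\qquad\text{for all }\nu\in\cD_a.
\end{equation}
Write each $h_{aa'}$ as a linear combination of functions $\one_{\{\ell\}}\otimes(v^1\cdots v^q)$ with $v^1,\dots,v^q\in V$.

Let $n_0=\lceil\sqrt{\log n}\rceil$. Call a pair $\{i,j\}$ \emph{reserved} if $n_0$ divides $i+j$, and \emph{ordinary} otherwise. In this section and the next, $j\sim i$ means that $\{i,j\}$ is an ordinary edge.

\begin{algorithm}[Spectral recovery with a rule of degree $q$]\label{alg}
\emph{Input:} the graph $X$ and the model parameters. \emph{Output:} an estimate of the types.
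\begin{enumerate}
\item Give every vertex the only part of $\cC_0$ as its guess. For $s=0,\dots,k-1$, update the guesses as follows. For each $\ell$ and $C\in\cC_s$, a vertex counts its reserved $\ell$-edges to vertices with guess $C$, and multiplies by $n_0/\log n$. It then guesses the part of $\cC_{s+1}$ whose vector $(\sum_{b\in C}\mu_a(\ell,b))_{\ell,C}$ is nearest. Let $\hat C_j$ be the final guess of $j$.
\item Form a matrix $N$ with columns $j\in[n]$, rows $(i,\ell,C)$ for $C\in\cC$, and \emph{list rows} $(i,\ell,u)$ for $1\le u\le\log^2n$. If $j\sim i$ and $X_{ij}=\ell$, put $1/\log n$ in column $j$ of row $(i,\ell,\hat C_j)$. Do the same in row $(i,\ell,u)$ if $j$ is the $u$-th smallest such neighbor of $i$. All other entries are $0$.
\item Compute the best approximation $\hat N$ of $N$ of rank $\dim V$.
\item Cluster the columns of $\hat N$ by a constant-factor approximation to $k$-means. Name the clusters so that their proportions, and the block averages of $n\sum_C\hat N_{(i,\ell,C),j}$, best match $\pi$ and $Q^\ell$. Call the result $\tilde\sigma$, and put $\tilde v=(v_{\tilde\sigma_j})_{j\in[n]}$ for $v\in V$.
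\item For $h=\one_{\{\ell\}}\otimes(v^1\cdots v^q)$, let
\[
\operatorname{score}_i(h)=(\log n)^{q-1}\sum_u\prod_{s=1}^q(\hat N\tilde v^s)_{(i,\ell,u)}.
\]
Define $\operatorname{score}_i(h_{aa'})$ by the chosen linear combination.
\item Give $i$ type $a$ if $\operatorname{score}_i(h_{aa'})-t_{aa'}\ge1/2$ for all $a'\ne a$.
\end{enumerate}
\end{algorithm}

The graph is not consulted after Step 3. The next result is Theorem~\ref{thm:main}(1).

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is a local spectral algorithm of degree $q$. It makes at most $n^{1-\kappa}$ errors with probability $1-o(1)$.
\end{theorem}

\section{Analyzing the spectral algorithm}\label{sec:analysis}
Let $N^\star$ have entry $\one_C(\sigma_j)Q^\ell_{\sigma_i\sigma_j}/n$ in position $((i,\ell,C),j)$, and let its list rows vanish. With high probability, its row space consists of the vectors $v^\sigma=(v_{\sigma_j})_j$ with $v\in V$, and its nonzero singular values lie in $[c,C]$. Also with high probability, all degrees are at most $C\log n$. We work on these events.

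Let $M$ and $M^\star$ be the symmetric dilations of $N$ and $N^\star$, with coordinates grouped by vertex. Let $\Pi$ and $\Pi^\star$ be the spectral projections for their $2\dim V$ eigenvalues of largest modulus. The block structure of $N^\star$ gives $|\Pi^\star e_j|=O(n^{-1/2})$.

\begin{lemma}\label{lem:norm}
With high probability, $\|N-N^\star\|=o(1)$.
\end{lemma}

\begin{lemma}\label{lem:entry}
With high probability, uniformly in $i$,
\[
|\Pi e_i|=O(n^{-1/2})\qquad\text{and}\qquad\sum_{j\sim i}|(\Pi-\Pi^\star)e_j|=o(n^{-1/2}\log n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The matrix $M$ is $(k+1)$-local, with $r=O(\log^2n)$. By the two lemmas, a suitable $(M-cI)/C$ satisfies \eqref{eq:O} with constant $m$. For a small constant $\delta$, its embedding consists of the top $\dim V$ pairs of singular vectors of $N$. Each $(\hat N\tilde v)_{(i,\ell,u)}$ is a linear function of $x_i$ whose coefficients do not depend on $i$ and have norm $O(1)$. So $2\gamma(\operatorname{score}_i(h_{aa'})-t_{aa'})$ is a normalized polynomial in $x_i$ for $\gamma=(\log n)^{-C}$. This verifies Definition~\ref{def:alg}.

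Since the ranks are bounded, Lemma~\ref{lem:norm} gives $|\hat N-N^\star|=o(1)$. The clustering in Step 4 therefore produces a matrix with $k$ distinct columns within $o(1)$ of $N^\star$ in Frobenius norm. Columns of $N^\star$ of different types are at distance at least $c/\sqrt n$, so only $o(n)$ vertices are misclustered. The proportions and block averages then converge, and the names are correct up to a permutation preserving $\pi$ and all $Q^\ell$. Such permutations preserve the model and the space $V$, so we may assume that the names are correct.

Let $P$ and $P^\star$ be the restrictions of $\Pi$ and $\Pi^\star$ to the column coordinates. Then $\hat N=NP$, and for $v\in V$,
\[
P\tilde v-v^\sigma=(P-P^\star)v^\sigma+P(\tilde v-v^\sigma),\qquad|\tilde v-v^\sigma|=o(\sqrt n).
\]
By Lemma~\ref{lem:entry}, the entries of $P\tilde v$ are bounded, and $\sum_{j\sim i}|(P\tilde v)_j-v_{\sigma_j}|=o(\log n)$. Let $d_i(\ell,b)$ count the $j\sim i$ with $X_{ij}=\ell$ and $\sigma_j=b$. Each list row has at most one nonzero entry, so uniformly in $i$,
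\[
\operatorname{score}_i(h_{aa'})=\langle h_{aa'},d_i/\log n\rangle+o(1).
\]
By \eqref{eq:sep}, vertex $i$ is classified correctly whenever $d_i/\log n\in\cD_{\sigma_i}$.

Given $\sigma_i=a$, the vector $d_i$ is multinomial with $(1-o(1))n$ trials. Using $d!\ge(d/e)^d$, we obtain
\[
\PR(d_i=d\mid\sigma_i=a)\le n^{-D(d/\log n\,\|\,\mu_a)+o(1)}
\]
uniformly over the $(\log n)^{O(1)}$ vectors with $\|d\|_1\le C\log n$. So the expected number of vertices with such a profile and with $d_i/\log n\notin\cD_{\sigma_i}$ is at most $n^{1-\kappa_1+o(1)}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We show by induction that in each round of Step 1 the expected number of wrong guesses is $o(n)$. Reserved degrees have second moment $O(\log^2n/n_0^2)$. By Cauchy--Schwarz and the induction hypothesis, the expected number of reserved edges at vertices with wrong guesses is $o(n\log n/n_0)$. Counts taken with the true parts concentrate, because $\log n/n_0\to\infty$. So all but $o(n)$ vertices guess correctly in the next round.

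Condition on $\sigma$ and on the reserved pairs. Let $A^\ell$ be the adjacency matrix of the ordinary $\ell$-edges. It has independent entries with means $O(\log n/n)$, so $\|A^\ell-\E A^\ell\|=O(\sqrt{\log n})$ with high probability \cite[Theorem 5.2]{LR}. The rows $(\cdot,\ell,C)$ of $N$ form the matrix $A^\ell\operatorname{diag}(\one\{\hat C_j=C\})/\log n$. Its mean differs from the corresponding part of $N^\star$ in $o(n^2)$ entries of size $O(1/n)$. Finally, the Gram matrix of the columns of the list part is diagonal, with entries $O(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Keep the same conditioning, and put $\beta=\sqrt n\max_j|\Pi e_j|$. Let $M^{(i)}$ be $M$ with block row and column $i$ set to zero, and let $\Pi^{(i)}$ be the corresponding projection. We have $\|M-M^{(i)}\|=O(1/\sqrt{\log n})$. By Lemma~\ref{lem:norm} and the Davis--Kahan theorem, there is a deterministic $\eta=o(1)$ such that, with high probability, for all $i$,
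\[
|\Pi^{(i)}-\Pi^\star|\le\eta^2,\qquad|\Pi-\Pi^{(i)}|\le C|(M-M^{(i)})\Pi|\le C\beta/\sqrt n.
\]
The set $Z_i$ of vertices $j$ with $|(\Pi^{(i)}-\Pi^\star)e_j|>\eta/\sqrt n$ thus has size at most $\eta^2n$.

The ordinary edges at $i$ affect $M^{(i)}$ only by permuting list rows within blocks, which does not change $Z_i$. So $Z_i$ can be computed without these edges. By the Chernoff bound and a union bound, every $i$ has $o(\log n)$ ordinary neighbors in $Z_i$. Since $|(\Pi^{(i)}-\Pi^\star)e_j|\le C(1+\beta)/\sqrt n$ for all $j$, we get
\[
\sum_{j\sim i}|(\Pi-\Pi^\star)e_j|\le C\sqrt{\log n}\,|\Pi-\Pi^{(i)}|+\sum_{j\sim i}|(\Pi^{(i)}-\Pi^\star)e_j|=o(\log n)\frac{1+\beta}{\sqrt n}.
\]
On the other hand, $|\Pi e_i|\le C|\Pi Me_i|\le(C/\log n)\sum_{j\sim i}|\Pi e_j|$. Hence $\beta\le C+o(1)(1+\beta)$. It follows that $\beta=O(1)$, which proves both claims.
\end{proof}

\section{Impossibility of recovery for local spectral algorithms}\label{sec:lower}
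The following theorem implies Theorem~\ref{thm:main}(2).

\begin{theorem}\label{thm:lower}
Suppose that $\Delta_q(1,2)<\kappa<1$, and let $M$ be any $R$-local matrix, with parameters as in \eqref{eq:params}. Consider the event that \eqref{eq:O} holds and that there are a normalized polynomial $f$ of degree $q$ and a set $Z$ of at most $n^{1-\kappa}$ vertices such that, for all $i\notin Z$,
\[
f(x_i)\ge\gamma\ \text{ if }\sigma_i=1,\qquad f(x_i)\le-\gamma\ \text{ if }\sigma_i=2.
\]
This event has probability at most $\exp(-(1-o(1))(\log n)^{1/4})$, uniformly in $M$.
\end{theorem}

By uniformity, the conclusion also applies to randomized matrices. By a union bound, the algorithm also fails if it selects $M$, after seeing the graph, from a list of $\exp((\log n)^{1/5})$ candidates.

\subsection{Set-up}
Replace every block of $M$ of operator norm greater than $1$ by zero. This preserves locality and changes nothing on the event \eqref{eq:O}. Put
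\[
\omega=e^{(\log n)^{1/4}},\qquad t=\delta/6,\qquad\tau=\lceil\sqrt{\log n}\rceil,\qquad\varepsilon=(1+t)^{-\tau},\qquad\rho=(\tau+1)R+2.
\]
Write $a\lesssim b$ if $a\le\omega^{o(1)}b$. There are three scales:
\begin{itemize}
\item the quantities $r$, $m$, $1/\gamma$, $1/t$, $\tau$ and $(\log n)^{O(R)}$ are $\lesssim1$;
\item $\varepsilon$ is smaller than every fixed negative power of $\omega$;
\item the quantities $\omega$, $1/\varepsilon$, $2^\tau$ and $(\log n)^{O(\rho)}$ are $n^{o(1)}$.
\end{itemize}
The polynomial $p(\lambda)=((1+\lambda)/(1+t))^\tau$ satisfies $0\le p\le\varepsilon$ on $[-1,0]$ and $p\ge1$ on $[t,\infty)$.

\subsubsection*{Tilted laws.}
Let $\nu_1,\nu_2$ attain $\Delta_q(1,2)$. Since $\cH_q$ contains the constants, $\|\nu_1\|_1=\|\nu_2\|_1$. For a vertex $i$ and $\alpha\in\{1,2\}$, define a law $\PR_\alpha$ as follows; we suppress its dependence on $i$. Set $\sigma_i=\alpha$. Independently for $v\ne i$, let
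\[
(X_{iv},\sigma_v)=\begin{cases}(\ell,b)&\text{with probability }\nu_\alpha(\ell,b)\log n/n,\\(0,b)&\text{with probability }\pi_b(1-\|\nu_\alpha\|_1\log n/n).\end{cases}
\]
Draw all other labels from the model.

Let $J$ be the set of neighbors of $i$, and let $O=[n]\setminus(J\cup\{i\})$. Let $\cF$ be generated by $J$ and by the types and labels within $O$. The laws $\PR_1$ and $\PR_2$ agree on $\cF$. Given $\cF$, the pairs $(X_{ij},\sigma_j)$, $j\in J$, are independent with law proportional to $\nu_\alpha$.

Let $X'$ be $X$ with all edges meeting $J\cup\{i\}$ deleted. Let $M'$ be $M(X')$ with the block rows and columns of $J\cup\{i\}$ set to zero. Both are $\cF$-measurable.

\subsubsection*{Weights.}
Choose $\kappa_0>\Delta_q(1,2)$ and $\eta>0$ with $\kappa_0+2\eta<\kappa$. Let $T$ be a fixed set of $\lceil n^{1-\eta}\rceil$ vertices. For $i\in T$, define
\[
\Lambda_i^\alpha=\frac{\one\{\sigma_i=\alpha\}}{\pi_\alpha}\,n^{\|\mu_\alpha\|_1-\|\nu_\alpha\|_1}\prod_{v:X_{iv}\ne0}\frac{\nu_\alpha}{\mu_\alpha}(X_{iv},\sigma_v),\qquad w_i^\alpha=\frac{\Lambda_i^\alpha\one\{\Lambda_i^\alpha\le n^{\kappa_0}\}}{|T|}.
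\]
Then $w_i^\alpha\le n^{\kappa-1-\eta}$. Let $A_i$ be the event that
\begin{enumerate}
\item[(A1)] $B(i,2R+1)$ has at most $(\log n)^{8R}$ vertices;
\item[(A2)] $\|p(M)e_S\|\le2\varepsilon$, where $S=B(i,R+1)$;
\item[(A3)] $B(i,\rho)$ contains no other vertex of $T$.
\end{enumerate}
The matrix $p(M)e_S$ is determined by, and supported on, $B(i,\rho-1)$. So this ball determines (A1) and (A2), and $B(i,\rho)$ determines $A_i$. Set
\[
c_i=(w_i^1-w_i^2)\one_{A_i}.
\]
Note that $c_i>0$ forces $\sigma_i=1$, and $c_i<0$ forces $\sigma_i=2$.

\medskip
We use three lemmas. The first relates the weights to the tilted laws.

\begin{lemma}\label{lem:weights}
Let $i\in T$ and $\alpha\in\{1,2\}$.
\begin{enumerate}
\item If $H=H(X,\sigma)$ satisfies $|H|\le1$, then $|T|\,\E[w_i^\alpha H]=\E_\alpha H+O(n^{-c})$.
\item $\PR_\alpha(\sum_j|c_j|>3)\le n^{-c}$.
\item The probability that \eqref{eq:O} holds and $\sum_j|c_j|<3/2$ is at most $n^{-c}$.
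\end{enumerate}
\end{lemma}

The second controls the effect of deleting $J\cup\{i\}$.

\begin{lemma}\label{lem:delete}
For $s\ge2t$, put $\zeta_s=|\one_{[s,\infty)}(M')e_S|$. On $A_i$, we have $\operatorname{rank}(M-M')\lesssim1$ and
\[
|\one_{[s+t,\infty)}(M)e_S|\lesssim\zeta_s,\qquad|g(M)-g(M')|\lesssim\zeta_s
\]
for every $g$ that vanishes on $(-\infty,s+t]$ and has Lipschitz constant $\lesssim1$. Moreover, for $v\in O$,
\[
\PR_\alpha(A_i\cap\{v\in S\}\mid\cF)\lesssim1/n.
\]
\end{lemma}

The third lemma is where the space $\cH_q$ enters.

\begin{lemma}\label{lem:copies}
Condition on $J$, where $|J|\le\log^2n$, and fix $K\subseteq O$ with $0\le|K|\le q$. Let $g$ be a function of $B(i,\rho)$ with values in the unit ball of a Euclidean space. Suppose that $g=0$ unless every vertex of $K$ has a neighbor in $J$. Then
\[
\E_1\big|\E_1[g\mid\cF]-\E_2[g\mid\cF]\big|^2\le n^{-2|K|-1+o(1)}.
\]
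\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\psi_0$ be $0$ below $3t$, $1$ above $4t$, and linear in between. Define $\psi$ in the same way with $5t$ and $6t$. Put $\phi=\psi/p$, with $\phi=0$ where $\psi=0$. Then $0\le\phi\le\psi\le\psi_0$, and all three functions have Lipschitz constant $\lesssim1$.

We work with the basis-free embedding $\hat x_i=\sqrt n\,\psi(M)e_i$, which satisfies $x_i=U^T\hat x_i$. Let $F(x)$ be $[\,\cdot\,]_q$ evaluated at the projection of $x$ onto the ball of radius $\omega^3$. The supremum and the Lipschitz constant of $F$ are at most $C\omega^{3q}$. Define
\[
G=\sum_{j\in T}c_jF(\hat x_j),\qquad z=\frac{G}{\max\{1,|G|\}}.
\]
We also need a smooth substitute for the event \eqref{eq:O}. Let $\fm$ be the number of positive eigenvalues of $M$, and put
\[
\fn=\Big(\frac1n\sum_v\big(\sqrt n\,|\psi_0(M)e_v|\big)^{2q}\Big)^{1/(2q)},\qquad\theta=\chi(\fm/\omega^{4q})\,\chi(\fn/\omega).
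\]
Here $\chi$ is $1$ below $1$, $0$ above $2$, and linear in between. On \eqref{eq:O} we have $\fm\le m$ by Jensen's inequality, and $\fn^{2q}\le m$. So $\theta=1$ on that event. The main estimate is
\begin{equation}\label{eq:goal}
\E\big[\theta\langle z,G\rangle\big]\lesssim1/\omega.
\end{equation}
Put $H_i=\one_{A_i}\theta\langle z,F(\hat x_i)\rangle$. The left side of \eqref{eq:goal} equals $\sum_{i\in T}\E[(w_i^1-w_i^2)H_i]$, and $|H_i|\le n^{o(1)}$. By Lemma~\ref{lem:weights}(1), it suffices to prove that $|\E_1H_i-\E_2H_i|\lesssim1/\omega$ for each $i\in T$. We do this in Steps 1 and 2.

\medskip
\noindent\emph{Step 1: deleting $i$ and its neighbors.}
Define $\fm',\fn',\theta',G',z'$ as above, using $M'$ in place of $M$. The sum defining $G'$ runs over $T\cap O$ and uses the weights $c_j$ computed in $X'$. All these quantities are $\cF$-measurable.

On $A_i$, every other $j\in T$ is at distance at least $\rho$ from $J\cup\{i\}$. The deletion therefore changes neither $B(j,\rho-1)$ nor any path of length at most $\rho$ from $j$ to $T$. So it does not change $c_j$.

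Let $Y_1=\one_{A_i}\sqrt n\,\zeta_{2t}$ and $Y_2=\one_{A_i}\sqrt n\,\zeta_{4t}$. Each $\zeta_s^2$ is a sum over $v\in S\cap O$ of $\cF$-measurable terms, and $|S|\lesssim1$ on $A_i$. H\"older's inequality and the last part of Lemma~\ref{lem:delete} give
\begin{equation}\label{eq:Y}
\E_\alpha[Y_1^2\mid\cF]\lesssim\fm',\qquad\E_\alpha[Y_2^{2q}\mid\cF]\lesssim(\fn')^{2q},\qquad\text{and hence}\qquad\E_\alpha[\theta'Y_2^{2q}]\lesssim\omega^{2q}.
\end{equation}
We now replace $\theta$, $z$ and $F(\hat x_i)$ in turn.

On $A_i$, Lemma~\ref{lem:delete} gives $|\fm-\fm'|\lesssim1$ and
\[
|\fn-\fn'|\le n^{-1/(2q)}\sqrt n\,|\psi_0(M)-\psi_0(M')|\lesssim n^{-1/(2q)}Y_1.
\]
In particular, on $A_i$ both $\theta$ and $\theta'$ vanish unless $\fm'\le3\omega^{4q}$. By \eqref{eq:Y},
\begin{equation}\label{eq:theta}
\E_\alpha\big[\one_{A_i}|\theta-\theta'|\big]\lesssim\omega^{-4q}.
\end{equation}

If $\sum_j|c_j|\le3$, then $\sum_jc_j^2\le n^{-c}$. In this case, on $A_i$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:delete} give
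\[
|z-z'|\le|G-G'|\le C\omega^{3q}\Big(|c_i|+\Big(\sum_jc_j^2\Big)^{1/2}\sqrt n\,|\psi(M)-\psi(M')|\Big)\le n^{-c}(1+Y_2).
\]
In all cases $|z-z'|\le2$. So Lemma~\ref{lem:weights}(2) and \eqref{eq:Y} yield
\begin{equation}\label{eq:z}
\E_\alpha\big[\one_{A_i}\theta'|z-z'|\big]\le n^{-c}.
\end{equation}

Finally, put
\[
y=\one_{A_i}\,p(M)e_i,\qquad\Xi=\sqrt n\,\phi(M'),\qquad\tilde x=\Xi y.
\]
On $A_i$ we have $\hat x_i=\sqrt n\,\phi(M)y$ and $\|y\|\le2\varepsilon$. By Lemma~\ref{lem:delete}, $|\hat x_i|\lesssim Y_2$ and $|\hat x_i-\tilde x|\lesssim\varepsilon Y_2$. Therefore, on $A_i$,
\[
\big|F(\hat x_i)-[\tilde x]_q\big|\lesssim\varepsilon(1+Y_2)^q+|\hat x_i|^q\one\{|\hat x_i|>\omega^3\}\lesssim\varepsilon(1+Y_2)^q+\omega^{-3q}Y_2^{2q}.
\]
Let $H_i'=\one_{A_i}\theta'\langle z',[\tilde x]_q\rangle$. Combining the last bound with \eqref{eq:Y}--\eqref{eq:z} and $|F|\le C\omega^{3q}$, we obtain
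\[
\E_\alpha|H_i-H_i'|\lesssim\omega^{-q}.
\]

\noindent\emph{Step 2: the two tilted means agree.}
We show that $|\E_1H_i'-\E_2H_i'|\le n^{-1/2+o(1)}$. Since $H_i'$ is polynomially bounded, we may discard the negligible, $\cF$-measurable event that $|J|$ or some degree of $X'$ exceeds $\log^2n$. Since $\theta'$ and $z'$ are $\cF$-measurable, it is enough to compare the conditional means of $\one_{A_i},\tilde x,\dots,\tilde x^{\otimes q}$ on the event $\theta'>0$. For $\one_{A_i}$, apply Lemma~\ref{lem:copies} with $K=\emptyset$.

Now fix $1\le s\le q$. Assign each $v\in O\cap B(i,\rho)$ to the vertex at distance two from $i$ on the lexicographically first shortest path from $i$ to $v$. Let $y_K$ be the restriction of $y^{\otimes s}$ to those tuples in $O^s$ whose set of assigned vertices is exactly $K$. Since $\Xi e_v=0$ for $v\notin O$,
\[
\tilde x^{\otimes s}=\sum_{K\subseteq O,\ 1\le|K|\le s}\Xi^{\otimes s}y_K.
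\]
Each $y_K$ satisfies the hypotheses of Lemma~\ref{lem:copies}. It is supported on $B_K^s$, where $B_K$ is the $\rho$-neighborhood of $K$ in $X'$. The set $B_K$ is $\cF$-measurable, so $\bar y_K=\E_1[y_K\mid\cF]-\E_2[y_K\mid\cF]$ is also supported on $B_K^s$. For $1\le u\le s$,
\[
\sum_{|K|=u}|\Xi^{\otimes s}\bar y_K|\le\Big(\sum_{|K|=u}|\Xi e_{B_K}|^{2s}\Big)^{1/2}\Big(\sum_{|K|=u}|\bar y_K|^2\Big)^{1/2}.
\]
Each $B_K$ has $n^{o(1)}$ vertices, and each vertex lies in at most $n^{u-1+o(1)}$ of these sets. When $\theta'>0$, the first sum on the right is thus at most
\[
n^{u-1+o(1)}\sum_v|\Xi e_v|^{2s}\le n^{u+o(1)}(\fn')^{2s}\le n^{u+o(1)}.
\]
By Lemma~\ref{lem:copies}, the second sum has mean at most $n^{-u-1+o(1)}$. The product of the square roots therefore has mean at most $n^{-1/2+o(1)}$. This completes Step 2 and proves \eqref{eq:goal}.

\medskip
\noindent\emph{Step 3: no polynomial separates the two types.}
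Let $Z'=\{i\in T:|\hat x_i|>\omega^3\}$. By Lemma~\ref{lem:weights}(1), \eqref{eq:theta}, \eqref{eq:Y} and Markov's inequality,
\begin{equation}\label{eq:tail}
\E\Big[\theta\sum_{i\in Z'}|c_i|\Big]\lesssim n^{-c}+\omega^{-4q}+\omega^{2q}\omega^{-6q}\lesssim\omega^{-4q}.
\end{equation}
Suppose that the event in the theorem occurs, so that $\theta=1$. Since $U^T$ is a contraction, $f(U^Tx)=\langle\mathbf a,[x]_q\rangle$ for some $|\mathbf a|\le1$. For $i\in T\setminus(Z\cup Z')$ we have $c_i\langle\mathbf a,F(\hat x_i)\rangle\ge\gamma|c_i|$. Hence
\[
|G|\ge\langle\mathbf a,G\rangle\ge\gamma\sum_{i\in T}|c_i|-C\omega^{3q}\sum_{i\in Z\cap T}|c_i|-C\omega^{3q}\sum_{i\in Z'}|c_i|.
\]
The middle term is at most $C\omega^{3q}n^{-\eta}=o(\gamma)$. Outside an event of probability $\lesssim1/\omega$, the first term is at least $3\gamma/2$ by Lemma~\ref{lem:weights}(3), and the last is at most $\gamma/4$ by \eqref{eq:tail}. Then $|G|\ge\gamma$, and so $\theta\langle z,G\rangle\ge\gamma^2$.

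The variable $\theta\langle z,G\rangle$ is always nonnegative. By \eqref{eq:goal}, it is at least $\gamma^2$ with probability $\lesssim1/\omega$. This proves the theorem.\qed

\subsection{Proofs of the lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
(1) Outside an event that is negligible under both $\PR$ and $\PR_\alpha$, all degrees are at most $\log^2n$ and the type counts are within $n^{2/3}$ of their means. In that case, the non-neighbors of $i$ contribute
\[
\prod_{v\ne i:\,X_{iv}=0}\frac{1-\|\nu_\alpha\|_1\log n/n}{1-\sum_\ell Q^\ell_{\alpha\sigma_v}\log n/n}=\big(1+O(n^{-1/4})\big)\,n^{\|\mu_\alpha\|_1-\|\nu_\alpha\|_1}
\]
to the likelihood ratio. So $d\PR_\alpha/d\PR=(1+O(n^{-1/4}))\Lambda_i^\alpha$.

Under $\PR_\alpha$, the number of neighbors of $i$ with label $\ell$ and type $b$ is binomial with mean $(1-1/n)\nu_\alpha(\ell,b)\log n$. By the Chernoff bound, $\log\Lambda_i^\alpha/\log n$ is within any fixed distance of $D(\nu_\alpha\|\mu_\alpha)<\kappa_0$ with probability $1-O(n^{-c})$. So the truncation in $w_i^\alpha$ costs $O(n^{-c})$.

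(2) Let $W_\alpha=\sum_{j\in T}w_j^\alpha$. By (1), $\E W_\alpha=1+O(n^{-c})$. To compute $\E[\Lambda_j^\alpha\Lambda_{j'}^\alpha]$ for $j\ne j'$, condition on $\sigma_j=\sigma_{j'}=\alpha$. The pair $\{j,j'\}$ contributes a factor with mean $1+O(\log n/n)$. Every other vertex contributes an independent factor with mean
\[
1+2\big(\|\nu_\alpha\|_1-\|\mu_\alpha\|_1\big)\log n/n+O(\log^2n/n^2).
\]
Thus $\E[\Lambda_j^\alpha\Lambda_{j'}^\alpha]=1+O(\log^2n/n)$. Together with $w_j^\alpha\le n^{-c}$, this gives $\E(W_\alpha-1)^2\le n^{-c}$.

By symmetry, $\PR_\alpha(W_1+W_2>3)$ is the same for all $i\in T$. By (1), it equals $\E[W_\alpha\one\{W_1+W_2>3\}]+O(n^{-c})$, which is at most $n^{-c}$ by Cauchy--Schwarz. It remains to note that $\sum_j|c_j|\le W_1+W_2$.

(3) We know that $W_1+W_2\ge7/4$ with probability $1-n^{-c}$, so it suffices to bound the weight of the vertices at which $A_i$ fails. Under $\PR_\alpha$, failure of (A1) is negligible. Counting paths shows that (A3) fails with probability at most $|T|(C\log n)^{\rho}/n\le n^{-c}$. By (1) and Markov's inequality, the vertices failing (A1) or (A3) have total weight at most $1/8$, with probability $1-n^{-c}$.

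On \eqref{eq:O} we have $\|p(M)e_S\|\le\varepsilon+2^\tau|\Pi_+e_S|$. If also all degrees are at most $\log^2n$, then
\[
\sum_i|\Pi_+e_{B(i,R+1)}|^2\le m(\log n)^{O(R)}.
\]
So (A2) fails for at most $n^{o(1)}$ vertices, whose total weight is $o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
If $v\notin S$, then $B(v,R)$ avoids $J\cup\{i\}$, so block row $v$ of $E=M-M'$ vanishes. By symmetry, $E$ is supported on $S\times S$. On $A_i$, this gives $\operatorname{rank}E\le r|S|\lesssim1$ and $\|E\|\le2|S|\lesssim1$. For eigenpairs $(\lambda,u)$ of $M$ and $(\lambda',u')$ of $M'$,
\begin{equation}\label{eq:pair}
(\lambda-\lambda')\langle u,u'\rangle=\langle u,Eu'\rangle.
\end{equation}
Put $P=\one_{[s+t,\infty)}(M)$, $P'=\one_{[s,\infty)}(M')$ and $P_0=\one_{[t,\infty)}(M)$. Squaring \eqref{eq:pair} and summing over eigenbases gives
\[
|P(I-P')|\le|PE|/t\lesssim|Pe_S|,\qquad|P'(I-P_0)|\le|P'E|/t\lesssim\zeta_s.
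\]
Since $p\ge1$ on $[t,\infty)$, condition (A2) gives $\|P_0e_S\|\le2\varepsilon$. Now $P=PP_0$, so
\[
Pe_S=PP'e_S-PP'(I-P_0)e_S+P(I-P')P_0e_S.
\]
Hence $|Pe_S|\lesssim\zeta_s+\varepsilon|Pe_S|$. The last term can be absorbed, which proves that $|Pe_S|\lesssim\zeta_s$.

Next, $\langle u,(g(M)-g(M'))u'\rangle=(g(\lambda)-g(\lambda'))\langle u,u'\rangle$. This vanishes unless $\max\{\lambda,\lambda'\}>s+t$. By \eqref{eq:pair}, its modulus is $\lesssim|\langle u,Eu'\rangle|$. So
\[
|g(M)-g(M')|\lesssim|PE|+|EP'|\lesssim\zeta_s.
\]

Finally, suppose that $A_i$ holds and $v\in S\cap O$. Then an edge joins $J$ to the $R$-ball of $v$ in $X'$, and by (A1) both sets have at most $(\log n)^{8R}$ vertices. Both sets are $\cF$-measurable. Given $\cF$, each pair between them is an edge with probability $O(\log n/n)$. A union bound gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
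Fix $\alpha,\beta\in\{1,2\}$. Sample the types and labels on $O$, and attach two conditionally independent copies $J,\tilde J$ of the neighbor set. The first is drawn as under $\PR_\alpha$ and the second as under $\PR_\beta$. There are no edges between the copies. We omit $i$, and record at each vertex $j$ of a copy the label $\ell_j$ of its edge to $i$. Let $g,\tilde g$ be the values of the function for the two copies. The quantity to be bounded is
\[
\sum_{\alpha,\beta}(-1)^{\alpha+\beta}\,\E_{\alpha\beta}\langle g,\tilde g\rangle.
\]
It suffices to compare $\alpha=1$ with $\alpha=2$ for each fixed $\beta$.

Call the vertices of $J\cup\tilde J\cup K$ \emph{roots}. Let $\Gamma$ be the labeled graph induced on the vertices within distance $\rho$ of the roots, together with the labels $\ell_j$ and the \emph{class} of each of its vertices. Then $\langle g,\tilde g\rangle$ is a function of $\Gamma$ bounded by $1$. It vanishes unless $\Gamma$ is \emph{linked}, meaning that each vertex of $K$ has an edge to $J$ and an edge to $\tilde J$. By a union bound,
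\begin{equation}\label{eq:linked}
\PR_{\alpha\beta}(\Gamma\text{ is linked})\le n^{-2|K|+o(1)}.
\end{equation}

Call a linked $\Gamma$ \emph{regular} if it consists of $2|K|$ such linking edges and a forest with one root in each tree. Suppose that $\Gamma$ is linked but not regular. Then it has an edge outside both a chosen set of linking edges and a breadth-first forest grown from the roots. This edge, with the forest paths from its endpoints to the roots, forms a subgraph with $u\le2\rho$ non-root vertices and $u+1$ edges. There are $(\log n)^{O(\rho)}$ choices for the shape of this subgraph, its roots and the linking edges. The probability of this case is thus at most
\[
(\log n)^{O(\rho)}\max_{u\le2\rho}n^u(C\log n/n)^{u+1+2|K|}=n^{-2|K|-1+o(1)}.
\]
Also, $\Gamma$ has at most $(\log n)^{3\rho}$ vertices outside a negligible event. In view of \eqref{eq:linked}, it remains to show that for each regular value $\Gamma_0$ of at most this size,
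\begin{equation}\label{eq:same}
\PR_{1\beta}(\Gamma=\Gamma_0)=\big(1+O(n^{-1+o(1)})\big)\,\PR_{2\beta}(\Gamma=\Gamma_0).
\end{equation}

Fix types on $\Gamma_0$ consistent with the classes, and first consider the required non-edges. Those inside $\Gamma_0$ contribute a factor $1-O(n^{-1+o(1)})$. Let $W$ be the set of vertices of $\Gamma_0$ at distance less than $\rho$ from the roots. Each vertex outside $\Gamma_0$ must have no edge to $W$. After averaging over their types, these vertices do so independently, each with probability
\[
1-\frac{\log n}{n}\sum_{v\in W}\|\mu_{\sigma_v}\|_1+O(n^{-2+o(1)}).
\]
By \eqref{eq:equitable}, the sum depends only on the classes. So, up to the relative error in \eqref{eq:same}, the non-edges contribute a factor that depends neither on the types nor on $\alpha$.

Next consider the edges, and sum over the types of the non-root vertices, starting from the leaves of the forest. Suppose that a leaf in class $C$ is joined by an $\ell$-edge to a parent of type $a$. It contributes $\sum_{b\in C}\pi_bQ^\ell_{ab}\log n/n$. By \eqref{eq:equitable}, this is determined by $\Gamma_0$. Thus the whole forest contributes a constant.

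Only the roots and the linking edges remain. Fix the types on $K\cup\tilde J$, and let $C_j$ be the class of $j\in J$. Up to a factor independent of $\alpha$, the sum over the types on $J$ is
\[
\prod_{j\in J}\ \sum_{b\in[k]}\nu_\alpha(\ell_j,b)\,\one_{C_j}(b)\prod_{v\in K:\,X_{jv}\ne0}Q^{X_{jv}}_{\sigma_vb}.
\]
The inner product over $v$ has at most $q$ factors. So each sum over $b$ pairs $\nu_\alpha$ with an element of $\cH_q$. Since $\nu_1-\nu_2\perp\cH_q$, it does not depend on $\alpha$. This proves \eqref{eq:same}.
\end{proof}

\section{Comparing the spectral and information-theoretic thresholds}\label{sec:compare}
\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Write $\mu=\mu_a$, $\mu'=\mu_{a'}$, $h=\log(\mu/\mu')$ and $\Delta_+=\Delta_+(\mu,\mu')$. The maximum defining $\Delta_+$ is attained at some $s\in(0,1)$. Put $\nu^\star=\mu^s\mu'^{\,1-s}$. Stationarity in $s$ says that $\langle\nu^\star,h\rangle=\|\mu\|_1-\|\mu'\|_1$. It follows that
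\[
D(\nu^\star\|\mu)=D(\nu^\star\|\mu')=\Delta_+.
\]
Taking $\nu=\nu'=\nu^\star$ in \eqref{eq:Delta} gives $\Delta_q(a,a')\le\Delta_+$.

The gradients of the two divergences at $\nu^\star$ are $-(1-s)h$ and $sh$. By convexity,
\[
D(\nu\|\mu)\ge\Delta_+-(1-s)\langle h,\nu-\nu^\star\rangle,\qquad D(\nu'\|\mu')\ge\Delta_++s\langle h,\nu'-\nu^\star\rangle.
\]
If $h\in\cH_q$, the two inner products agree for every feasible pair. Then one of the divergences is at least $\Delta_+$, and equality holds. If $h\notin\cH_q$, choose $g\perp\cH_q$ with $\langle g,h\rangle>0$. For small $\epsilon>0$, the pair $(\nu^\star+\epsilon g,\nu^\star-\epsilon g)$ is feasible and makes both divergences smaller than $\Delta_+$.

Since $V$ contains the constants, the spaces $V_q$ increase, and so do the numbers $I_q$. Since the $\mu_a$ are distinct and the $Q^\ell$ are symmetric, for any $b\ne b'$ some element of $V$ equals $1$ at $b$ and $0$ at $b'$. Multiplying over $b'\ne b$ shows that $V_{k-1}=\R^k$. Hence $I_{k-1}=I_\star$.
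\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yes}]
Suppose that $(Q^\ell_{ab})_\ell$ equals $(p_\ell)_\ell$ when $H_{ab}=1$ and $(p'_\ell)_\ell$ when $H_{ab}=0$, for a binary matrix $H$. Then
\[
\log(\mu_a/\mu_{a'})(\ell,b)=(H_{ab}-H_{a'b})\log(p_\ell/p'_\ell).
\]
For any $\ell$ with $p_\ell\ne p'_\ell$, we have $H_{a\cdot}-H_{a'\cdot}=(Q^\ell_{a\cdot}-Q^\ell_{a'\cdot})/(p_\ell-p'_\ell)\in V$. So Proposition~\ref{prop:criterion} gives $I_1=I_\star$. In the other two cases $V=\R^k$, because $V$ contains all rows of the $Q^\ell$ and all class indicators.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:no}]
Let the types be the $k=2^{q+1}$ points $a=(a_0,\dots,a_q)\in\{\pm1\}^{q+1}$, with $\pi$ uniform. For $0<\epsilon<1/2$, put
\[
Q_{ab}=\epsilon(2+a_0b_0)+\sum_{s=1}^q(1+a_sb_s).
\]
For $a\ne a'$ and $b=-a$, we have $Q_{ab}=\epsilon$ and $Q_{a'b}\ge3\epsilon$. Taking $s=1/2$ in the definition of $\Delta_+$ gives
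\[
I_\star\ge\frac{(\sqrt3-1)^2\epsilon}{2k}\ge\frac{\epsilon}{4k}.
\]

All row sums of $Q$ are equal, so there is one class and $V$ consists of the affine functions of $b$. Hence $V_q$ is orthogonal to the parity $b_0b_1\cdots b_q$. Take $a=(1,1,\dots,1)$ and $a'=(-1,1,\dots,1)$, so that $\mu_a(b)-\mu_{a'}(b)=2\epsilon b_0/k$. The pair
\[
\nu=\mu_a,\qquad\nu'(b)=\mu_a(b)-\frac{2\epsilon}{k}\,b_0\prod_{s=1}^q(-b_s)
\]
is feasible in \eqref{eq:Delta}. If $b_1=\dots=b_q=-1$, then $\nu'(b)=\mu_{a'}(b)$. For all other $b$, we have $|\nu'(b)-\mu_{a'}(b)|\le4\epsilon/k$ and $\mu_{a'}(b)\ge2/k$. Therefore
\[
I_q\le D(\nu'\|\mu_{a'})\le\sum_b\frac{(\nu'(b)-\mu_{a'}(b))^2}{\mu_{a'}(b)}\le8\epsilon^2.
\]
Both $I_\star$ and $I_q$ scale linearly with $Q$. After multiplying $Q$ by $\epsilon^{-3/2}$, we have $I_\star\ge1/(4k\sqrt\epsilon)$ and $I_q\le8\sqrt\epsilon$. It remains to take $\epsilon$ small.
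\end{proof}

\begin{thebibliography}{99}
\bibitem{ABRS} E.~Abbe, E.~Boix-Adser\`a, P.~Ralli, and C.~Sandon. Graph powering and spectral robustness. \emph{SIAM J. Math. Data Sci.}, 2020.
\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2002.
\bibitem{DLS} S.~Deng, S.~Ling, and T.~Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{DGMS1} S.~Dhara, J.~Gaudio, E.~Mossel, and C.~Sandon. Spectral recovery of binary censored block models. In \emph{SODA}, 2022.
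\bibitem{DGMS2} S.~Dhara, J.~Gaudio, E.~Mossel, and C.~Sandon. Spectral algorithms optimally recover planted sub-structures. arXiv:2203.11847, 2022.
\bibitem{DGMS3} S.~Dhara, J.~Gaudio, E.~Mossel, and C.~Sandon. The power of two matrices in spectral algorithms for community recovery. arXiv:2210.05893, 2022.
\bibitem{GJ} J.~Gaudio and N.~Joshi. Exact community recovery (under side information): Optimality of spectral algorithms. arXiv:2406.13075, 2024.
\bibitem{GL} J.~Gaudio and H.~Liu. Spectral recovery in the labeled SBM. arXiv:2408.13075, 2024.
\bibitem{JR} A.~Jones and P.~Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455, 2020.
\bibitem{KM} F.~Koehler and E.~Mossel. Reconstruction on trees and low-degree polynomials. In \emph{NeurIPS}, 2022.
\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 2015.
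\bibitem{MK} Y.~Ma and D.~Kunisky. Nonlinear Laplacians: Tunable principal component analysis under directional prior information. Preprint, 2025.
\bibitem{SKZ} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. In \emph{NeurIPS}, 2014.
\bibitem{XX} F.~Xie and Y.~Xu. Efficient estimation for random dot product graphs via a one-step procedure. \emph{J. Amer. Statist. Assoc.}, 2023.
\bibitem{YP} S.-Y.~Yun and A.~Proutiere. Optimal cluster recovery in the labeled stochastic block model. In \emph{NeurIPS}, 2016.
\bibitem{Zha} A.~Y.~Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2023.
\bibitem{Zho} Z.~Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.
\end{thebibliography}

\end{document}
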